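# Minimax Regret with a Fractal Exponent for Online Quadratic Optimization with Two Unknown Noise Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a known linear system driven by finite-alphabet noise with unknown probabilities, Tan and Wong obtained a regret of $O(\ln T)$. They proposed studying a controller that also selects among several noise modes. We analyze the scalar, undiscounted, two-mode problem with state feedback, with the optimal switching policy as the benchmark. We consider fixed product sets of parameters on which the noise alphabet is well separated and the two modes are close but have different means. If such a set contains a suitable point at which the second mode starts to be useful, the minimax regret is $T^{1/(2+\alpha)}$ up to a factor $O(\ln^6T)$. Here $\alpha=\ln\bar p/\ln\lambda$, where $\bar p$ is the largest noise probability and $\lambda$ is the closed-loop pole. Every exponent in $(1/3,1/2)$ occurs on a polytope of parameters. For pursuit-evasion on a line with unit steps, an explicit rectangle with rational corners has the transcendental exponent $0.4567\ldots$.

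## I. Introduction

A controller often knows its own dynamics much better than the behavior of its opponent. Tan and Wong [1] modelled this asymmetry by a linear system whose noise takes finitely many known values with unknown probabilities. By inserting the sample mean into the optimal control law, they achieved a regret of $O(\ln T)$.

Their motivating example is richer than this model. A predator chooses a move $u(t)$ together with a predation mode $i(t)$, and the prey answers with a random step whose unknown law depends on the mode. On a line, the relative position obeys
$$x(t+1)=Ax(t)+u(t)+w(t) \tag{1}$$
with $A=1$, and the predator pays
$$J_T=\sum_{t=0}^{T-1}\mathbf E\big[x(t)^2+u(t)^2\big]. \tag{2}$$
The bound in [1] covers one mode. For several modes, [1] reports that the Gittins index policy of [2] has linear regret, and leaves sub-linear regret open. The best mode depends on the state, and the best move depends on the modes that will be used later.

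The familiar regret rates in adaptive linear quadratic control are $\ln T$ and $\sqrt T$ [3]–[5]. The closest work on other rates is by Liu [6]. It classifies the minimax regret of Gaussian control without modes on fixed, affinely parameterized families, and shows that every polynomial exponent there is rational.

Intermediate rates also arise under margin conditions, in bandits with covariates [7] and in policy learning for stochastic control [8]. The expression $T^{1/(2+\alpha)}$ appears in selective sampling with margin exponent $\alpha$ [9]. In those theories the margin exponent is a hypothesis. Here the state distribution is singular and depends on the policy, so a margin property has to be derived from the dynamics.

In this paper, we find the minimax regret exponent of (1)–(2) with two modes, on a class of parameter sets $\Theta$ that do not depend on $T$. Under the separation, closeness and criticality hypotheses H1)–H4) below, we prove
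$$cT^{1/(2+\alpha)}\le \inf_\pi\sup_{\theta\in\Theta}Reg_T(\pi,\theta)\le CT^{1/(2+\alpha)}\ln^6T. \tag{3}$$
Hence no policy extends the logarithmic bound of [1] to two modes. On these sets the regret is nevertheless polynomially smaller than $\sqrt T$. In contrast with [6], its exponent can be transcendental when all the data are rational.

The mechanism is as follows. Under a single mode, the optimally controlled state approaches a Cantor set, and $\alpha$ is the local dimension of its law at an endpoint. The second mode first becomes useful near that endpoint. A parameter change of size $\varepsilon$ is then worth $T\varepsilon^{1+\alpha}$. Detecting it takes $\varepsilon^{-2}$ samples of the second mode, while only $T\varepsilon^{\alpha}$ cheap samples are available.

Section II proves the lower bound. Section III constructs a policy that attains its exponent. Section IV gives two examples, and Section V concludes. The longer proofs are in the appendices.

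*Notation*: $a_+=\max\{a,0\}$, and $\mathrm{Var}f$ is the total variation of a function $f$. The positive constants $c,C$ may change between lines. They may depend on the system, the initial state and the parameter set, but not on $T$ or the policy.

## II. Limits of Learning with Two Modes

### A. Problem Formulation

Consider (1)–(2) with known $0<A\le1$ and given $x(0)=x_0$. The noise takes the known values $w_1>\dots>w_M$, $M\ge2$, whose smallest gap is $d$.

Past noises can be recovered from the states. Let $\mathcal F_t$ be generated by $w(0),\dots,w(t-1)$ and an independent random seed, and write $\mathbf E_t=\mathbf E[\,\cdot\mid\mathcal F_t]$. A policy $\pi$ chooses $\mathcal F_t$-measurable $u(t)\in\mathbb R$ and $i(t)\in\{1,2\}$, and
$$prob(w(t)=w_j\mid\mathcal F_t)=p_{i(t),j}.$$
The unknown parameter is the pair of probability vectors $\theta=(\mathbf p_1,\mathbf p_2)$. The regret is
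$$Reg_T(\pi,\theta)=J_T(\pi,\theta)-J_T^*(\theta),\qquad J_T^*(\theta)=\inf_{\pi'}J_T(\pi',\theta). \tag{4}$$

Let $P>1$ solve the Riccati equation $P=1+A^2P/(1+P)$. Let $\mu_k$ and $S_k$ be the first and second moments of mode $k$. Define
$$\Upsilon=1+P,\quad \rho=1/\Upsilon,\quad \lambda=\rho A<\tfrac12,\quad \Delta=\mu_1-\mu_2,\quad b=P\Delta. \tag{5}$$

### B. Preparatory Results

We omit the time argument $t$ when it is clear. With $e=u+\lambda Px$, we have $x(t+1)=\lambda x+e+w$, and expanding the squares gives
$$x^2+u^2+Px(t+1)^2-Px^2=\Upsilon e^2+2P(\lambda x+e)w+Pw^2. \tag{6}$$
The next lemma controls the terminal term when such an identity is summed.

**Lemma 1.** For every policy and $L\ge0$, there is a deterministic $\tau<T$ such that $\mathbf Ex(\tau)^2\le\max\{L,x_0^2\}$ and $J_T\ge J_\tau+(T-\tau-1)L$.

**Proof.** Take the largest $\tau<T$ that satisfies the first inequality. Every later step costs at least $L$. $\square$

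To measure costs relative to mode 1, set
$$\begin{aligned}
m&=\frac{P\mu_1}{1-\lambda},\qquad \bar x=\frac{w_1-\rho m}{1-\lambda},\qquad g=PS_1+2\lambda m\mu_1-\rho m^2,\\
a&=P(S_2-S_1)-2b(\bar x-w_1)-2\lambda m\Delta .
\end{aligned} \tag{7}$$
Let $z=x-\bar x$, $v=e+\rho m$, $s=\lambda z+v$, $\sigma=\mathbf 1\{i=2\}$ and $h(x)=Px^2+2\lambda mx$. Then $z(t+1)=s+w-w_1$, and (6) gives
$$x^2+u^2+\mathbf E_th(x(t+1))-h(x)=g+\Upsilon v^2+\sigma(a-2bs). \tag{8}$$
We call $\Upsilon v^2+\sigma(a-2bs)$ the *reduced cost*.

Write $p=p_{1,1}$ and $q=p_{2,1}$, and define
$$\eta(\theta)=\frac{\rho b^2(1-pq\lambda^2)}{(1-p\lambda^2)(1-q\lambda)^2}-a. \tag{9}$$
A parameter is *regular* if all its entries are positive and $0<\rho b/(1-\lambda)^2<d$. It is *critical* if it is regular and $\eta(\theta)=0$.

Call time $t$ a *hit* if $w(t)=w_1$, and a *miss* otherwise. Cutting the time axis after each miss divides it into *cycles*. The *age* $R(t)$ is the number of earlier times in the cycle of $t$. An *entry* is the first use of mode 2 in a cycle.

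In the next two lemmas, the constants are locally uniform over regular parameters.

**Lemma 2.** If $\theta$ is regular, there is $c_1>0$ such that every policy satisfies
$$J_T\ge Tg-C+\mathbf E\sum_{\text{entries }t<T}\Big(c_1\lambda^{R(t)}-\frac{\eta_+}{1-q}\Big). \tag{10}$$

**Proof.** See Appendix A. $\square$

**Lemma 3.** If $\theta$ is regular, $0\le\eta\le1$ and $\alpha=\ln p/\ln\lambda$, then
$$J_T^*\le Tg+C-cT\eta^{1+\alpha}. \tag{11}$$

**Proof.** See Appendix B. $\square$

Thus, near a critical parameter, mode 2 improves the average cost exactly when $\eta>0$.

### C. Regret Lower Bound

**Theorem 1.** Let $\theta^*$ be critical and let $\alpha=\ln p^*_{1,1}/\ln\lambda$. There is $c_0>0$ such that the following holds for all large $T$ and all $1\le r\le c_0T^{1/(2+\alpha)}$. There is a parameter $\theta'$, which differs from $\theta^*$ only in mode 2 and by at most $CT^{-1/(2+2\alpha)}$, such that for every policy
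$$Reg_T(\pi,\theta^*)\le r\quad\Longrightarrow\quad Reg_T(\pi,\theta')\ge c\sqrt{T/r^{\alpha}}. \tag{12}$$
In particular, for $r=c_0T^{1/(2+\alpha)}$, one of the two regrets is at least $cT^{1/(2+\alpha)}$.

**Proof.** See Appendix C. $\square$

**Remark 1.** The bound holds even if mode 1 is known. By (12), a policy with logarithmic regret at a critical parameter has regret $\Omega(\sqrt{T/\ln^\alpha T})$ at nearby parameters.

## III. Threshold Control with Learning

### A. Problem Formulation

The decision maker now knows $T$ and a set $\Theta$ containing $\theta$. Let $\bar p$ be the largest entry of any parameter in $\Theta$. In this section,
$$\alpha=\frac{\ln\bar p}{\ln\lambda},\qquad d_0=d-\frac{\lambda(w_1-w_M)}{1-\lambda}.$$
We use the following hypotheses.

*H1) $\Theta=\Theta_1\times\Theta_2$, where $\Theta_1,\Theta_2$ are compact sets of probability vectors with positive entries.*

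*H2) $0<2\rho b/(1-\lambda)^2<d_0$ for all $\theta\in\Theta$.*

*H3) $\omega:=\bar p+\max_\Theta\frac12\|\mathbf p_1-\mathbf p_2\|_1<1$.*

Every $\theta\in\Theta$ is then regular. Moreover, $d_0>0$ implies $\lambda<1/M\le\bar p$, so $0<\alpha<1$. We assume H1)–H3) throughout this section, and all constants are uniform over $\Theta$.

### B. Preparatory Results

We encode the noise history by
$$\xi(t+1)=\lambda(\xi(t)+w(t)),\qquad \xi(0)\in X=\Big[\frac{\lambda w_M}{1-\lambda},\frac{\lambda w_1}{1-\lambda}\Big], \tag{13}$$
where $\xi(0)$ is arbitrary. For $y\in X$, the *threshold rule* $i_y(\xi)$ selects mode 2 if $\xi>y$ and mode 1 otherwise. Let $I(y,y')$ be the interval on which $i_y\ne i_{y'}$.

Under $i_y$, the process $\xi$ is a Markov chain. Denote its transition operator by $K$, and define
$$F=F_{\theta,y}=\sum_{j\ge0}\lambda^jK^j\mu_{i_y(\cdot)},\qquad G(\xi)=PS_{i_y(\xi)}+2P\mu_{i_y(\xi)}\xi-\rho P^2F(\xi)^2. \tag{14}$$
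Thus $F(\xi(t))$ is the forecast of $\sum_{j\ge0}\lambda^jw(t+j)$.

**Lemma 4.** The chain has a unique invariant law $\nu=\nu_{\theta,y}$. For every function $f$ of bounded variation and every interval $I$,
$$\sup|K^nf-\nu(f)|\le\mathrm{Var}\,K^nf\le\omega^n\,\mathrm{Var}f,\qquad \nu(I)\le C|I|^\alpha. \tag{15}$$
Set $\Gamma(\theta,y)=\nu(G)$ and
$$U=Px^2+2P(\lambda x-\xi)F(\xi)+\sum_{n\ge0}\big(K^nG(\xi)-\Gamma(\theta,y)\big).$$
Under the rule $i_y$, every control satisfies
$$x^2+u^2+\mathbf E_tU(t+1)-U(t)=\Gamma(\theta,y)+\Upsilon\big(e+\rho PF(\xi)\big)^2. \tag{16}$$

**Proof.** See Appendix D. $\square$

Hence $\Gamma(\theta,y)$ is the best average cost attainable with the rule $i_y$. The main step of the upper bound is the following margin property.

**Proposition 1.** Let $\kappa=b(1-2\lambda)/2$. For each $\theta\in\Theta$, there is $y^*\in X$ such that
$$J_T^*(\theta)\ge T\,\Gamma(\theta,y^*)-C, \tag{17}$$
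$$\Gamma(\theta,y)-\Gamma(\theta,y^*)\ge\kappa\int_{I(y,y^*)}|\xi-y^*|\,d\nu_{\theta,y}\quad\text{for all }y\in X. \tag{18}$$

**Proof.** See Appendix E. $\square$

Define the excess cost $\mathcal E(\theta,y)=\Gamma(\theta,y)-\min_{y'}\Gamma(\theta,y')$. By the margin property, an estimation error affects it only at order $1+\alpha$.

**Lemma 5.** Let $T\ge3$ and $n=\lceil\ln T/\ln(1/\omega)\rceil$. If $\theta,\theta'\in\Theta$ and $\max_k\|\mathbf p_k-\mathbf p_k'\|_1\le\varepsilon$, then for all $y\in X$,
$$\mathcal E(\theta,y)\le2\mathcal E(\theta',y)+C(n^2\varepsilon)^{1+\alpha}+C/T. \tag{19}$$

**Proof.** See Appendix F. $\square$

### C. Learning Based Control Policy and Regret Analysis

The policy $\hat\pi$ uses optimism with doubling epochs, as in [10]. Each epoch has three steps.

1. Let $n_k$ be the number of earlier uses of mode $k$, or $1$ if there were none. Let $\hat{\mathbf p}_k$ be the empirical law of mode $k$, which is arbitrary if the mode is unused. Set $\varepsilon_k=2M\sqrt{\ln T/n_k}$.
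2. Choose $(\tilde\theta,\tilde y)$ to minimize $\Gamma$, within $1/T$, over $\tilde y\in X$ and those $\tilde\theta\in\Theta$ with $\|\tilde{\mathbf p}_k-\hat{\mathbf p}_k\|_1\le\varepsilon_k$ for $k=1,2$. If there is no such parameter, choose any pair in $\Theta\times X$.
3. Until some mode $k$ has been used $n_k$ times in the epoch, apply
$$i(t)=i_{\tilde y}(\xi(t)),\qquad u(t)=-\lambda Px(t)-\rho PF_{\tilde\theta,\tilde y}(\xi(t)). \tag{20}$$

**Theorem 2.** Under H1)–H3), for $T\ge3$,
$$\sup_{\theta\in\Theta}Reg_T(\hat\pi,\theta)\le CT^{1/(2+\alpha)}\ln^6T.$$

**Proof.** See Appendix G. $\square$

The two bounds meet under one more hypothesis.

*H4) $\Theta$ contains a critical $\theta^*$ such that $p^*_{1,1}=\bar p$ and $\mathbf p_2^*$ is interior to $\Theta_2$ in the probability simplex.*

**Theorem 3.** Under H1)–H4), the bounds (3) hold for all large $T$.

**Proof.** By H4), Theorems 1 and 2 have the same $\alpha$. Also, the parameter $\theta'$ of Theorem 1 belongs to $\Theta$ when $T$ is large. $\square$

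## IV. Illustrative Examples

**Example 1.** Consider the predator-prey model of [1] on a line, with $A=1$, $w_1=1$ and $w_2=-1$. Let $\mathbf p_1=(p,1-p)$ and $\mathbf p_2=(q,1-q)$, where
$$(p,q)\in\Big[\frac{41}{50},\frac56\Big]\times\Big[\frac34,\frac45\Big].$$
With $\varphi=(1+\sqrt5)/2$, we have $P=\varphi$ and $\rho=\lambda=(1-\lambda)^2=\varphi^{-2}$. Also $0<\Delta=2(p-q)\le1/6$. Hypotheses H1)–H3) hold, because
$$2\rho b/(1-\lambda)^2=2\varphi\Delta<0.54<2-2/\varphi=d_0,\qquad \omega=11/12.$$

On the edge $p=5/6$, formula (9) becomes
$$\frac{\eta}{2\Delta}=(p-q)\frac{1-pq\lambda^2}{(1-p\lambda^2)(1-q\lambda)^2}-\Big(\frac{2\varphi}{3}-1\Big),$$
where $2\varphi/3-1=0.0786\ldots$. The first term on the right exceeds $1/12$ at $q=3/4$ and is below $0.074$ at $q=4/5$. Hence $\eta$ vanishes in between, and H4) holds.

By Theorem 3, the minimax regret exponent on this rectangle is
$$\Big(2+\frac{\ln(6/5)}{2\ln\varphi}\Big)^{-1}=0.4567\ldots.$$
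No positive integer power of $\varphi$ is rational, so the ratio of logarithms is irrational. By the Gelfond–Schneider theorem, an irrational ratio of logarithms of algebraic numbers is transcendental. The exponent is therefore transcendental.

**Example 2.** Fix any $\alpha\in(0,1)$. The pole $\lambda$ is continuous in $A$, tends to $0$ as $A\to0$, and exceeds $1/3$ at $A=1$. We can therefore choose $A$ with $3^{-1/\alpha}<\lambda<1/3$. Then $p=\lambda^\alpha>1/3$.

Take the alphabet $(w_0+1,w_0,w_0-1)$, for which $d_0=(1-3\lambda)/(1-\lambda)>0$. Let
$$\mathbf p_1^*=\Big(p,\frac{1-p}2,\frac{1-p}2\Big),\qquad \mathbf p_2^*=\mathbf p_1^*+(-\Delta,\Delta,0),$$
with $\Delta>0$ small. By (7) and (9), $\eta$ is affine in $w_0$ with slope $2b(\rho-\lambda^2)/(1-\lambda)^2>0$. Choose $w_0$ so that $\eta=0$.

Let $\Theta_k$ consist of the probability vectors in a small closed cube centered at $\mathbf p_k^*$ whose entries are at most $p$. Then H1)–H4) hold. Thus every number in $(1/3,1/2)$ is the minimax regret exponent of a system (1) on a fixed full-dimensional polytope.

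## V. Conclusions

A second noise mode can make logarithmic regret impossible, even for a scalar system with known dynamics. Under H1)–H4), the minimax exponent is determined by the closed-loop pole and the largest noise probability, and an optimistic threshold policy attains it.

The factor $\ln^6T$ between our bounds has not been optimized. The minimax rate remains open for vector systems, for more than two modes, and when H2) or H3) fails.

## Appendix A: Proof of Lemma 2

We may assume $J_T<\infty$. Put $\bar s=\rho b/(1-\lambda)^2$ and $c_1=2\lambda b(d-\bar s)$. Lemma 1 with $L=|g|+c_1$, together with (8), gives
$$J_T\ge Tg+(T-\tau)c_1+W-C,\qquad W=\mathbf E\sum_{t<\tau}\big[\Upsilon v^2+\sigma(a-2bs)\big].$$
Each entry at a time $t\ge\tau$ contributes at most $c_1$ to (10). It therefore suffices to bound $W$ by the entries before $\tau$.

*Reduction.* Keep the processes $\sigma$ and $w$ fixed, and regard $W$ as a function of $z(0)$ and the adapted process $v$. We have
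$$s(t)=\lambda^{t+1}z(0)+\sum_{l\le t}\lambda^{t-l}v(l)+\sum_{l<t}\lambda^{t-l}(w(l)-w_1).$$
Setting $z(0)=0$ changes $W$ by at most $C$. Moreover, $W$ is minimized by
$$v(l)=\rho b\,\mathbf E_l\sum_{t=l}^{\tau-1}\lambda^{t-l}\sigma(t)\le\frac{\rho b}{1-\lambda}.$$
After these two replacements, $s(t)\le\bar s$. Hence every cycle except the first starts at a point $z\le\bar s-d$.

*One cycle.* Condition on the history at the start of a cycle. While the cycle lasts, all outcomes are hits. The mode indicator $\sigma_j$ and the control at age $j$ are therefore deterministic. Let $\pi_j\in\{p,q\}$ be the corresponding hit probability. The expected reduced cost of the cycle is at least $-\psi_0(z)$, where
$$\psi_j(z)=\max_v\big[-\Upsilon v^2-\sigma_j(a-2bs)+\pi_j\psi_{j+1}(s)\big],\qquad s=\lambda z+v, \tag{21}$$
and $\psi_j=0$ at the age corresponding to time $\tau$.

Let $\bar\rho=\rho/(1-p\lambda^2)$, so that $\bar\rho=\rho+\bar\rho p\lambda^2$. Backward induction shows that the maximizer in (21) is $v=\rho\beta_j$ and that
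$$\psi_j(z)=2\lambda\beta_jz-\bar\rho p\lambda^2\beta_j^2+\delta_j, \tag{22}$$
where
$$(\beta_j,\delta_j)=\begin{cases}(p\lambda\beta_{j+1},\ p\delta_{j+1}),&\sigma_j=0,\\ (b+q\lambda\beta_{j+1},\ q\delta_{j+1}+\Phi(\beta_{j+1})-a),&\sigma_j=1,\end{cases} \tag{23}$$
and $\Phi(\beta)=\bar\rho[(b+q\lambda\beta)^2-pq\lambda^2\beta^2]$.

Let $\beta^*=b/(1-q\lambda)$. The recursion keeps $\beta_j$ in $[0,\beta^*]$. On this interval $b+q\lambda\beta\ge\beta$, so
$$\Phi'(\beta)=2\bar\rho q\lambda(b+q\lambda\beta-p\lambda\beta)\ge0.$$
Since $\Phi(\beta^*)-a=\eta$, induction gives $\delta_j\le\eta_+/(1-q)$.

If all $\sigma_j$ vanish, then $\psi_0=0$. Otherwise, let $n$ be the first age with $\sigma_n=1$. Then $\beta_0\ge b(p\lambda)^n$ and $\delta_0\le p^n\eta_+/(1-q)$. For $z\le\bar s-d$, this yields
$$-\psi_0(z)\ge p^n\Big(c_1\lambda^n-\frac{\eta_+}{1-q}\Big).$$
The cycle reaches its entry with probability $p^n$, so the right side is its expected contribution to (10). For the first cycle, where $z=0$, the inequality fails by at most $c_1$. Summing over cycles proves (10). $\square$

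## Appendix B: Proof of Lemma 3

If $\eta=0$, use mode 1 and $v=0$ in (8).

Suppose $\eta>0$. For an integer $n\ge0$, the recursion (23) is solved by
$$\sigma_j=\mathbf 1\{j\ge n\},\qquad\beta_j=\beta^*(p\lambda)^{(n-j)_+},\qquad\delta_j=\frac{p^{(n-j)_+}\eta}{1-q}.$$
Use the policy $\sigma(t)=\sigma_{R(t)}$, $v(t)=\rho\beta_{R(t)}$. Its state is bounded uniformly in $n$. It attains the maximum in (21), so its reduced cost at time $t$ equals
$$\mathbf E_t\psi_{R(t+1)}(z(t+1))-\psi_{R(t)}(z(t))-\mathbf E_t\big[\mathbf 1\{t\text{ is a miss}\}\,\psi_0(z(t+1))\big].$$
In expectation, the first two terms telescope to $O(1)$.

By (22), $\psi_0(z)\ge p^n(\eta-C\lambda^n)$ on the range of the state. Take the least $n$ with $C\lambda^n\le\eta/2$. Since $p^n=\lambda^{n\alpha}$, we get $\psi_0\ge c\eta^{1+\alpha}$. Every time is a miss with conditional probability at least $1-\max\{p,q\}$. Summing (8) proves (11). $\square$

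## Appendix C: Proof of Theorem 1

*Step 1: the alternative.* Let $\theta_\varepsilon$ replace $\mathbf p_2^*$ by $\mathbf p_2^*+\varepsilon(\mathbf p_2^*-\mathbf p_1^*)$. This multiplies $a$ and $b$ by $1+\varepsilon$ and replaces $q$ by $q+\varepsilon(q-p)$.

Write (9) as $\eta=b^2H(q)-a$. Then
$$\frac{H'}H=\frac{2\lambda}{1-q\lambda}-\frac{p\lambda^2}{1-pq\lambda^2}\in\Big(0,\frac{2\lambda}{1-q\lambda}\Big).$$
At $\theta^*$ we have $a=b^2H$. Also $2\lambda(p-q)<1-q\lambda$. Hence
$$\frac{d\eta(\theta_\varepsilon)}{d\varepsilon}\Big|_{\varepsilon=0}=b^2H\Big[1+(q-p)\frac{H'}H\Big]>0.$$
For small $\varepsilon>0$, the parameter $\theta_\varepsilon$ is therefore regular, and $c\varepsilon\le\eta(\theta_\varepsilon)\le C\varepsilon$. Set
$$N=(r^\alpha T)^{1/(1+\alpha)},\qquad\varepsilon=c_2N^{-1/2},\qquad\theta'=\theta_\varepsilon,$$
where $c_2\in(0,1)$ is chosen below.

*Step 2: small regret limits the information.* Suppose $Reg_T(\pi,\theta^*)\le r$. Lemmas 2 and 3 give
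$$\mathbf E_{\theta^*}\sum_{\text{entries}}\lambda^{R(t)}\le Cr.$$
An entry of age at least $j$ follows $j$ consecutive hits in mode 1. The expected number of entries is thus at most $Tp^j+Cr\lambda^{-j}$. Choosing $(p\lambda)^j$ within a constant factor of $r/T$ bounds this number by $CN$.

Each use of mode 2 is a miss with probability $1-q$. Each such miss ends a different cycle that contains an entry. Hence the expected number of uses of mode 2 is also at most $CN$.

By the chain rule, the relative entropy of the law of the history under $\theta^*$ with respect to its law under $\theta'$ is at most $CN\varepsilon^2$. By Pinsker's inequality, their total variation distance is at most $Cc_2$.

*Step 3: the regret at $\theta'$.* Let $n$ be the least age at which the summand in (10), evaluated at $\theta'$, is negative. Then $p^n\le C\varepsilon^\alpha$. Let $Y$ count the entries of age at least $n$. Lemmas 2 and 3 give
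$$Reg_T(\pi,\theta')\ge cT\varepsilon^{1+\alpha}-C\varepsilon\,\mathbf E_{\theta'}Y-C. \tag{24}$$

Since $r\le c_0T^{1/(2+\alpha)}$, the ratio $N^{1+\alpha/2}/T$ is at most a positive power of $c_0$. Given $c_2$, we can therefore choose $c_0$ so that
$$1\le N\le\sqrt{c_2}\,T\varepsilon^\alpha.$$

Realize the successive outcomes of mode 1 as an i.i.d. sequence. Then $Y$ is at most the number of all-hit windows of length $n$ that start among its first $T$ terms. This number has mean $Tp^n$ and variance at most $T\sum_{|j|<n}p^{n+|j|}\le CTp^n$. Hence $\mathbf E_{\theta'}Y^2\le C(T\varepsilon^\alpha)^2$.

Apply the Cauchy–Schwarz inequality to the positive part of the difference of the two laws. With Step 2, it gives
$$\mathbf E_{\theta'}Y\le\mathbf E_{\theta^*}Y+\sqrt{Cc_2\,\mathbf E_{\theta'}Y^2}\le C\sqrt{c_2}\,T\varepsilon^\alpha,$$
where $C$ does not depend on $c_2$. For small $c_2$, the right side of (24) is then at least $cT\varepsilon^{1+\alpha}-C$. Finally,
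$$T\varepsilon^{1+\alpha}=c_2^{1+\alpha}\sqrt{T/r^\alpha}\ge cT^{1/(2+\alpha)},$$
which absorbs the constant for large $T$. $\square$

## Appendix D: Proof of Lemma 4

The maps $\xi\mapsto\lambda(\xi+w_j)$ send $X$ to subintervals at mutual distance at least $\lambda d_0$. Put $f_k(\xi)=\sum_jp_{k,j}f(\lambda(\xi+w_j))$. Since the images are disjoint,
$$\mathrm{Var}\,Kf\le\mathrm{Var}_{\xi\le y}f_1+\mathrm{Var}_{\xi\ge y}f_2+|f_1(y)-f_2(y)|\le\big(\bar p+\tfrac12\|\mathbf p_1-\mathbf p_2\|_1\big)\mathrm{Var}f.$$
This is a variation estimate of Lasota–Yorke type [11]. It shows that $K^nf$ converges uniformly to a constant lying between $\inf K^nf$ and $\sup K^nf$.

The images of $X$ under distinct noise words of length $n$ are at distance at least $\lambda^nd_0$. An interval of smaller length meets at most one of them. It therefore contains $\xi(t)$ with probability at most $\bar p^{\,n}$ for $t\ge n$.

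Any weak limit point $\nu$ of the laws of $\xi(t)$ thus satisfies $\nu(I)\le C|I|^\alpha$ and has no atoms. A function of bounded variation has countably many discontinuities, so $\lim K^nf=\nu(f)$. This gives invariance, uniqueness and (15). In particular, $F$ and $G$ have uniformly bounded variation, and the series in $U$ is uniformly bounded.

For (16), put $\chi=\lambda x-\xi$. Then $\chi(t+1)=\lambda(\chi+e)$. Since $F=\mu_i+\lambda KF$, the conditional increment of $2P\chi F(\xi)$ is $2PeF-2P\mu_i(\chi+e)$. The conditional increment of the series in $U$ is $\Gamma-G$. Adding both to the conditional expectation of (6) gives (16). $\square$

*A finite experiment.* The later proofs use the following consequence. Draw $\xi(0)$ from any law and run the chain for $n$ steps. From $\xi(n)$, run two conditionally independent continuations of $n$ steps each. Let $Z,Z'$ be their values of $\sum_{j<n}\lambda^jw(n+j)$. With $w(n)$ taken from the first continuation, put
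$$\Psi=Pw(n)^2+2Pw(n)\xi(n)-\rho P^2ZZ'.$$
This is a uniformly bounded function of $\xi(0)$ and the $3n$ outcomes, and it does not involve $\theta$ or $y$. Its conditional mean given $\xi(n)$ is $G(\xi(n))+O(\lambda^n)$. Hence
$$\mathbf E_{\theta,y}\Psi=\Gamma(\theta,y)+O(\omega^n). \tag{25}$$

Let $\mathcal H$ be the event that some mode is chosen at a point of $I(y,y')$. Outside $\mathcal H$, the laws of the experiment under $y$ and $y'$ coincide. If $\xi(0)\sim\nu_{\theta,y}$, stationarity gives
$$prob_{\theta,y'}(\mathcal H)=prob_{\theta,y}(\mathcal H)\le3n\,\nu_{\theta,y}(I(y,y')). \tag{26}$$

## Appendix E: Proof of Proposition 1

Fix $\theta$. We pay the controller a bonus for deviating from a threshold $y$, and find a threshold that remains optimal despite its own bonus. Define
$$B_y(\xi,1)=(\xi-y)_+,\qquad B_y(\xi,2)=(y-\xi)_+,$$
$$\Gamma_y(y')=\Gamma(\theta,y')-\kappa\int B_y(\xi,i_{y'}(\xi))\,d\nu_{\theta,y'}.$$

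Put $\zeta=\lambda x-\xi/2$ and $r=\zeta+e$. Then $\zeta(t+1)=\lambda(r+w/2)$. The conditional mean of the right side of (6) is
$$\Upsilon(r-\zeta)^2+P\mu_i(\xi+2r)+PS_i.$$
The *modified cost* is this quantity minus $\kappa B_y(\xi,i)$.

*Step 1: a Bellman equation.* For $V:X\times\mathbb R\to\mathbb R$, define
$$Q(\xi,i,r)=P\mu_i(\xi+2r)+PS_i-\kappa B_y(\xi,i)+\sum_jp_{i,j}V\big(\lambda(\xi+w_j),\lambda(r+w_j/2)\big),$$
$$\mathcal TV(\xi,\zeta)=\min_{i,r}\Omega(\xi,\zeta,i,r),\qquad\Omega=\Upsilon(r-\zeta)^2+Q(\xi,i,r).$$
Let $\Lambda=[P\mu_2,P\mu_1]/(1-\lambda)$, an interval of length $b/(1-\lambda)$. Let $\mathcal V$ be the class of functions $V$ such that

- the difference quotients of $V$ in $\xi$ lie in $\Lambda$, and those in $\zeta$ lie in $2\Lambda$;
- $V$ is concave in $\zeta$;
- $V$ is submodular, that is, it has decreasing differences in $(\xi,\zeta)$.

Let $V\in\mathcal V$. Since $\kappa\le b$, the difference quotients of $P\mu_i\xi-\kappa B_y(\xi,i)$ lie in $(1-\lambda)\Lambda$. Hence $Q(\cdot,i,\cdot)\in\mathcal V$ for each $i$. Writing $r=\zeta+e$ shows that $\mathcal TV$ has the first two properties. It also shows that every minimizer has $e\in-\rho\Lambda$.

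Next consider $Q(\xi,2,r)-Q(\xi,1,r)$. Its difference quotients in $\xi$ and in $r$ are at most
$$-b+\kappa+\frac{\lambda b}{1-\lambda}<0\qquad\text{and}\qquad-2b+\frac{2\lambda b}{1-\lambda}<0,$$
respectively. Thus $\Omega$ has decreasing differences in every pair of its four variables, so it is submodular. Partial minimization preserves submodularity [12]. Therefore $\mathcal TV\in\mathcal V$.

The functions in $\mathcal V$ that vanish at a given point form a convex set, compact under locally uniform convergence. The normalized operator $\mathcal T$ is continuous on this set, because the minimizing $e$ is bounded. The Schauder–Tychonoff theorem gives $V\in\mathcal V$ and $g_y\in\mathbb R$ with
$$\mathcal TV=V+g_y. \tag{27}$$

*Step 2: minimizers preserve strict order.* Let $\xi<\xi'$ and $\zeta<\zeta'$, and let $(i,r)$ and $(i',r')$ be any minimizers at these two states. We claim that $i\le i'$ and $r<r'$.

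The function $\Omega+c(\xi i+\zeta r)$ is still submodular for small $c>0$. Suppose $i>i'$ or $r>r'$. Assigning the coordinatewise minimum of the two actions to the lower state, and their maximum to the upper state, would then strictly decrease the sum of the objectives. Hence $i\le i'$ and $r\le r'$.

The function $Q$ is concave in $r$. At a minimizer of $\Omega$ it is therefore differentiable in $r$, with $\partial_rQ=2\Upsilon(\zeta-r)$. If $r=r'$, decreasing differences give $\partial_rQ(\xi',i',r)\le\partial_rQ(\xi,i,r)$. This means $\zeta'\le\zeta$, a contradiction.

*Step 3: minimizing trajectories follow a threshold.* A *complete trajectory* is a bounded solution of the dynamics for $t\le0$ that uses a minimizer at every time. One exists for every past noise sequence: start at time $-n$ with $\zeta=0$ and take a diagonal limit as $n\to\infty$. Along a complete trajectory,
$$\xi(t)=\sum_{j\ge1}\lambda^jw(t-j),\qquad\zeta(t)=\sum_{j\ge1}\lambda^j\big(e(t-j)+w(t-j)/2\big).$$

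Take two complete trajectories with different noise sequences. Let $t$ be the latest time at which the noises differ, say $w(t)<w'(t)$. Since $e,e'\in-\rho\Lambda$, hypothesis H2) gives
$$\xi'(t+1)-\xi(t+1)\ge\lambda d_0>0,\qquad\zeta'(t+1)-\zeta(t+1)\ge\lambda\Big(\frac{d_0}2-\frac{\rho b}{(1-\lambda)^2}\Big)>0.$$
The later noises agree, so Step 2 preserves both strict inequalities up to time $0$. Consequently, $\xi(0)<\xi'(0)$ implies $i(0)\le i'(0)$.

There is therefore $y_0\in X$ such that every complete trajectory with $\xi(0)\ne y_0$ has $i(0)=i_{y_0}(\xi(0))$.

*Step 4: $\min\Gamma_y=g_y$, and the minimizers form an interval.* For a threshold $y'$, take its two-sided stationary chain, the control $e=-\rho PF_{\theta,y'}(\xi)$, and the resulting bounded stationary state. By (6) and (16), the mean modified cost is $\Gamma_y(y')$. Thus (27) gives $\Gamma_y(y')\ge g_y$. Equality forces this process to be a complete trajectory almost surely.

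Only countably many initial points $\xi(0)$ can reach $y_0$ under a finite noise word. Choose a complete trajectory that ends at none of them, and continue it forward with minimizers. By Step 3, it always follows $i_{y_0}$. By (27), its average modified cost is $g_y$. By (15) and (16), this average is at least $\Gamma_y(y_0)$. Hence $\Gamma_y(y_0)=g_y$.

If $y'$ is any minimizer, Step 3 and the absence of atoms give $\nu_{\theta,y'}(I(y',y_0))=0$. All thresholds between $y'$ and $y_0$ then have the same stationary process, so they are also minimizers. Thus the minimizers form an interval.

*Step 5: a fixed point.* By (15), (25) and (26), for every $n$,
$$|\Gamma(\theta,y')-\Gamma(\theta,y'')|\le Cn|y'-y''|^\alpha+C\omega^n.$$
The same argument gives this bound for $|\nu_{\theta,y'}(f)-\nu_{\theta,y''}(f)|$ when $\sup|f|+\mathrm{Var}f\le C$. Also, $B_y(\xi,i_{y'}(\xi))$ is Lipschitz in $y$, and replacing $y'$ by $y''$ changes it only on $I(y',y'')$. Hence $\Gamma_y(y')$ is jointly continuous.

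The map $y\mapsto\arg\min\Gamma_y$ therefore has a closed graph and nonempty convex values in the interval $X$. Kakutani's theorem gives $y^*\in\arg\min\Gamma_{y^*}$. Since $\Gamma_{y^*}(y^*)=\Gamma(\theta,y^*)$, this is (18). It also shows that $g_{y^*}=\Gamma(\theta,y^*)$.

For (17), take any policy of finite cost and apply Lemma 1 with $L=|g_{y^*}|$. Sum (6) and (27) up to time $\tau$. The bonus is nonnegative, $V$ is uniformly Lipschitz, and $\mathbf Ex(\tau)^2\le C$. Therefore $J_\tau\ge\tau g_{y^*}-C$, and (17) follows. $\square$

## Appendix F: Proof of Lemma 5

Since $\mathcal E$ is bounded, we may assume $n\varepsilon\le1$. Let $y^*$ be given by Proposition 1 for $\theta$. Write $\nu=\nu_{\theta,y}$ and $I=I(y,y^*)$.

Run the experiment of Appendix D from $\xi(0)\sim\nu$, for both parameters and both thresholds. By (25),
$$\Gamma(\theta,y)-\Gamma(\theta,y^*)=\mathbf E_{\theta,y}[\Psi\mathbf 1_{\mathcal H}]-\mathbf E_{\theta,y^*}[\Psi\mathbf 1_{\mathcal H}]+O(1/T),$$
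and the same holds for $\theta'$.

All probabilities in $\Theta$ are bounded away from zero. For a fixed threshold, replacing $\theta$ by $\theta'$ thus multiplies the probability of each outcome sequence by $1+O(n\varepsilon)$. By (26), each of the two expectations changes by at most $Cn^2\varepsilon\,\nu(I)$. With $\delta=Cn^2\varepsilon$, we obtain
$$\mathcal E(\theta,y)\le\mathcal E(\theta',y)+\delta\nu(I)+C/T. \tag{28}$$

The constant $\kappa$ is bounded away from zero on $\Theta$. By (15), the points within $2\delta/\kappa$ of $y^*$ have $\nu$-measure at most $C\delta^\alpha$. Discarding them in (18) gives
$$\mathcal E(\theta,y)\ge2\delta\big(\nu(I)-C\delta^\alpha\big).$$
Hence $\delta\nu(I)\le\mathcal E(\theta,y)/2+C\delta^{1+\alpha}$. Substituting this in (28) proves (19). $\square$

## Appendix G: Proof of Theorem 2

Under (20), $e$ is bounded, so the state and the stage cost are bounded. There are $O(\ln T)$ epochs. By Hoeffding's inequality and a union bound, the true parameter satisfies the constraints in step 2 of every epoch, except with probability $C/T$. Epochs in which it does not therefore contribute $O(1)$ in total.

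Condition on the start of an epoch in which $\theta$ satisfies the constraints. Let $L$ be its length. Assume $n_2\le n_1$; the other case follows by exchanging the indices below. Then $L\le\min\{T,2n_1\}$.

Write $F=F_{\theta,\tilde y}$ and $\tilde F=F_{\tilde\theta,\tilde y}$. By (16) and optional stopping, the expected cost of the epoch in excess of $L\,\Gamma(\theta,y^*)$ is
$$\mathbf E[L]\,\mathcal E(\theta,\tilde y)+\rho P^2\,\mathbf E\sum_{\text{epoch}}(\tilde F-F)^2(\xi(t))+O(1). \tag{29}$$
Similarly, optional stopping with the potential $\sum_j(K^jf-\nu(f))$ gives
$$\mathbf E\sum_{\text{epoch}}f(\xi(t))=\mathbf E[L]\,\nu(f)+O(\mathrm{Var}f),\qquad\nu=\nu_{\theta,\tilde y}. \tag{30}$$
Let $f_k=\nu(i_{\tilde y}=k)$ be the stationary frequency of mode $k$. Then (30) implies $f_k\mathbf E[L]\le Cn_k$.

*The forecast error.* Let $\varepsilon(\xi)=\varepsilon_{i_{\tilde y}(\xi)}$, and use tildes for quantities computed under $\tilde\theta$. We have
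$$\tilde F-F=(\tilde\mu_i-\mu_i)+\lambda(\tilde K-K)\tilde F+\lambda K(\tilde F-F).$$
The first two terms are $O(\varepsilon(\xi))$. Iterating and applying Jensen's inequality gives
$$(\tilde F-F)^2\le C\sum_{j\ge0}\lambda^jK^j\varepsilon^2.$$
By (30), the second term in (29) is at most $C(n_1\varepsilon_1^2+n_2\varepsilon_2^2+\ln T)\le C\ln T$.

*The threshold error.* Let $n$ be as in Lemma 5. The choice in step 2 gives $\mathcal E(\tilde\theta,\tilde y)\le1/T$. Hence Lemma 5 yields
$$\mathcal E(\theta,\tilde y)\le C(n^2\varepsilon_2)^{1+\alpha}+C/T. \tag{31}$$
We also claim that
$$\mathcal E(\theta,\tilde y)\le Cn^2\varepsilon_2f_2+C(n^2\varepsilon_1)^{1+\alpha}+C/T. \tag{32}$$

This is trivial if $n\varepsilon_1>1$. Otherwise, let $\theta'=(\tilde{\mathbf p}_1,\mathbf p_2)$. By H1), this parameter is feasible in step 2, so
$$\mathcal E(\theta',\tilde y)\le\Gamma(\theta',\tilde y)-\Gamma(\tilde\theta,\tilde y)+1/T.$$
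Run the experiment of Appendix D with threshold $\tilde y$ from $\xi(0)\sim\nu$. Under $\theta$, it uses mode 2 with probability at most $3nf_2$. The likelihood ratio of $\theta'$ to $\theta$ is bounded, so under $\theta'$ this probability is at most $Cnf_2$.

Couple the experiments under $\theta'$ and $\tilde\theta$. They can separate only at a use of mode 2, with probability at most $\varepsilon_2$ each time. Their total variation distance is thus at most $Cn^2\varepsilon_2f_2$. Now (25) gives $\mathcal E(\theta',\tilde y)\le Cn^2\varepsilon_2f_2+C/T$, and Lemma 5 proves (32).

*Summation.* We have $n^2\varepsilon_k\le Cn_k^{-1/2}\ln^{5/2}T$ and $\alpha<1$. Combining (31) and (32) gives
$$\mathbf E[L]\,\mathcal E(\theta,\tilde y)\le C\ln^5T\,\Big(\min\big\{Tn_2^{-(1+\alpha)/2},\,n_2^{1/2}\big\}+n_1^{(1-\alpha)/2}\Big).$$
The minimum is at most $T^{1/(2+\alpha)}$, the value at which its two arguments agree. The last term is also at most $T^{1/(2+\alpha)}$, because $(1-\alpha)/2\le1/(2+\alpha)$. Summing (29) over the $O(\ln T)$ epochs and using (17) completes the proof. $\square$
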